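# Natural Gradient with Optimal Order of Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural gradient step of finite size depends on how the model is parameterized. Geodesic corrections reduce this dependence, and their one-step versions gain one order of invariance for each linear solve with the Fisher matrix. In this paper, we determine how much invariance a given number of solves can buy. Among one-step methods satisfying a span condition, with derivatives of all orders free of charge, the highest order attainable with $s$ Fisher solves is exactly $s+\lfloor s^2/4\rfloor$. Order $p$ therefore costs about $2\sqrt p$ solves. An optimal method spends half of its solves on a geodesic expansion and the other half on projecting that expansion back onto the model. It uses at most two distinct Fisher matrices, and is third-order invariant with the two solves that give ordinary geodesic correction order two. The matching barrier holds for every choice of invariant reference solution. We also show that the optimal order is $s$ when the Fisher matrix is frozen, and $2^s-1$ when Newton systems are allowed.

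## 1 Introduction

The progress of a gradient method can change greatly when the same family of distributions is given different parameters. Natural gradient (Amari, 1998) addresses this by measuring steps in the Fisher metric. Its continuous-time trajectory is independent of the parameterization, but a step of size $h$ retains a dependence of size $h^2$.

Song, Song and Ermon (2018) proposed to grade numerical schemes by their *order of invariance*, the rate at which they approach an exactly invariant solution. They reached order two with a midpoint integrator, which approaches the exact flow, and with a geodesic correction, which approaches the Riemannian Euler method. Both require two linear solves with the Fisher matrix, and these solves dominate the cost. Later Taylor corrections (Brooks, 2023; Liu and Zhang, 2026) reach higher orders, with one further solve per order.

This notion of order leaves the invariant solution open. A method may approach any invariant update, including one designed to be cheap to approach. *How invariant can a step with $s$ Fisher solves be, once this freedom is used?*

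In this paper, we answer the question exactly. The answer depends on which matrices may be inverted.

| Matrices inverted | Optimal order | $s=1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
| Fisher matrix at the current iterate | $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
| **Fisher matrices at chosen points** | $s+\lfloor s^2/4\rfloor$ | **1** | **3** | **5** | **8** | **11** | **15** |
| Newton-type matrices | $2^s-1$ | 1 | 3 | 7 | 15 | 31 | 63 |

The middle row is our main result. It is attained by a simple update that we call *projected geodesic correction*. To prove optimality, we construct least squares problems on which every competing method faces the same trade-off as this update.

## 2 Preliminaries

### 2.1 Fisher Geometry and Invariance

A *problem* consists of a smooth loss $L$ on an open set $\Theta\subset\mathbb R^n$ and a smooth immersion $y:\Theta\to\mathbb R^N$. The Fisher matrix is
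$$g(\theta)=Dy(\theta)^\top Dy(\theta).$$
For regression with unit Gaussian noise, $y$ is the vector of residuals and $L=\frac12\|y\|^2$. Section 5 gives $y$ for classification. A *reparameterization* is a diffeomorphism $\psi:\Theta'\to\Theta$, which turns the problem into $(y\circ\psi,L\circ\psi)$.

Let $\Phi_h$ and $\Phi'_h$ be the updates of a method on these two problems. The method is *consistent* if, on every problem,
$$\Phi_h(\theta)=\theta-h\,g(\theta)^{-1}dL(\theta)+O(h^2).$$
It is *invariant to order $p$* if, for every problem and every $\psi$, the *defect* satisfies
$$\big\|\psi(\Phi'_h(\theta'))-\Phi_h(\psi(\theta'))\big\|=O(h^{p+1}).\tag{1}$$

As is customary for Runge–Kutta methods, we define order through a single step. Both $O(\cdot)$ bounds are required to be uniform when the problem, the reparameterization and the starting point vary smoothly over a compact finite-dimensional family. For updates that are smooth in $h$ and in the parameters of the family, uniformity is automatic by Taylor's theorem.

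A method with local error $O(h^{p+1})$ relative to any exactly invariant update satisfies (1), by the triangle inequality. A barrier for (1) therefore applies to all invariant reference updates at once.

### 2.2 Counting Fisher Solves

Backpropagation produces covectors, and a Fisher solve turns a covector into a vector along which the parameters can move. We charge only for the solves. The relevant covectors are described by the kernel
$$K(\eta,\eta')=Dy(\eta)^\top y(\eta').$$

**Definition 1.** A *method with $s$ Fisher solves* computes $\Phi_h(\theta)$ as follows. After $i$ solves it holds vectors $v_1,\dots,v_i$. Put
$$V_i=\operatorname{span}(v_1,\dots,v_i),\qquad A_i=(\theta+V_i)\cap\Theta,$$
$$C_i=\operatorname{span}\{dL(\eta),\,K(\eta,\eta'):\eta,\eta'\in A_i\}.$$
The method chooses $\eta\in A_i$ and $\xi\in C_i$, and receives
$$v_{i+1}=g(\eta)^{-1}\xi .$$
After $s$ solves it outputs a point of $A_s$. Each choice may be an arbitrary function of $h$, $\theta$, the vectors received so far, and the entire restrictions of $y,L,dL$ to $A_i$ and of $K$ to $A_i\times A_i$. The method is *frozen* if it always chooses $\eta=\theta$.

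Since $C_i$ is closed, it contains all derivatives of $dL$ and $K$ along $V_i$. Fisher-vector products, Hessian-vector products and the covectors $Dy^\top D^2y[v,v]$ used in geodesic correction are therefore free. So are finite differences and exact searches over $A_i$. The class contains natural gradient ($s=1$), geodesic correction ($s=2$) and every explicit $s$-stage Runge–Kutta method.

The definition does not allow a covector to be used directly as a vector. That operation is not even invariant under linear reparameterizations, and it would let a method solve linear systems for free by conjugate gradients. The definition also excludes memory of earlier steps, which the faster geodesic correction of Song et al. uses.

## 3 Projected Geodesic Correction

### 3.1 An Invariant Target

Let $\gamma$ be the geodesic with $\gamma(0)=\theta$ and $\dot\gamma(0)=c_1:=-g(\theta)^{-1}dL(\theta)$. The Riemannian Euler method moves to $\gamma(h)$. Write $[r^j]$ for the coefficient of $r^j$ in a Taylor expansion at zero. Define $\gamma_j(r)=\theta+\sum_{i=1}^jc_ir^i$ recursively by
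$$c_j=-\frac{1}{j(j-1)}\,g(\theta)^{-1}\,[r^{j-2}]\Big(Dy(\gamma_{j-1}(r))^\top (y\circ\gamma_{j-1})''(r)\Big),\qquad j\ge2.\tag{2}$$
Then $\gamma_k$ is the Taylor polynomial of $\gamma$ of degree $k$, and it costs $k$ solves. In particular, $\gamma_2(h)$ is the usual geodesic correction.

Truncating a series in parameter space introduces a dependence on the parameterization. Truncating it in output space does not. We therefore form the target
$$z=\sum_{j=0}^k h^j\,[r^j]\,y(\gamma_k(r)).\tag{3}$$
This is the Taylor polynomial of $y\circ\gamma$, so it is exactly invariant. It lies within $O(h^{k+1})$ of the model manifold.

### 3.2 Projection

We spend the remaining $s-k$ solves on fitting the model to $z$:
$$\eta_0=\gamma_k(h),\qquad \eta_{\ell+1}=\eta_\ell+g(\eta_0)^{-1}Dy(\eta_\ell)^\top\big(z-y(\eta_\ell)\big),\qquad \Phi_h(\theta)=\eta_{s-k}.\tag{4}$$
This is a method in the sense of Definition 1. It uses only $g(\theta)$ and $g(\eta_0)$, so two factorizations suffice for any $s$.

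A Gauss–Newton iteration contracts at a rate proportional to its residual. Here the residual is $O(h^{k+1})$, so every solve in (4) gains $k+1$ powers of $h$. The effects of the two phases multiply.

### 3.3 Convergence Theorem

**Theorem 1 (Informal).** *For $1\le k\le s$, projected geodesic correction converges to an exactly invariant method in order*
$$(k+1)(s-k+1)-1.$$
*For $k=\lceil s/2\rceil$, this order is $s+\lfloor s^2/4\rfloor$.*

*Proof.* The precise statement and its proof are in Appendix A.1. ∎

The projection moves $\eta_0$ by only $O(h^{k+1})$, so the update still agrees with Riemannian Euler to order $k$. For example, appending one solve to ordinary geodesic correction preserves its second-order agreement and raises its order of invariance from two to five.

## 4 Order Barriers

### 4.1 Fisher Solves

One might hope to do better with another target, with interleaved phases, or by improving the target as the iteration proceeds. None of these can raise the order.

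**Theorem 2 (Informal).** *No consistent method with $s$ Fisher solves is invariant to an order above $s+\lfloor s^2/4\rfloor$. For frozen methods the barrier is $s$. Both barriers hold already for polynomial least squares problems with $1+s(s+1)/2$ parameters.*

*Proof.* The precise statement and its proof are in Appendix A.2. ∎

Together with Theorem 1, this shows that order $p$ costs exactly
$$\big\lceil 2\sqrt{p+1}\,\big\rceil-2$$
Fisher solves. Taking $k=s$ shows that the frozen barrier is attained as well.

The difficulty in the proof is that we do not know which invariant update a method is aiming for. We resolve this with a reflection symmetry. In one parameterization, every method stays on the axis of the reflection. In a second parameterization the axis is bent, and an invariant method has to find it.

We then build the model in response to the method's requests. A solve whose Fisher matrix is taken far from the end of the step raises the degree $d$ of an error polynomial by one. A solve near the end of the step leaves $d$ unchanged and gains at most $d$ powers of $h$. Initially $d=2$, and the first solve only finds the direction of motion. With $\ell$ near solves, the defect is therefore at least a constant times $h^{(\ell+1)(s+1-\ell)}$. This is the product in Theorem 1.

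The midpoint integrator and geodesic correction both have $\ell=0$. The location of their second Fisher matrix is thus enough to limit them to order two.

### 4.2 General Linear Solves

The quadratic law is specific to the Fisher matrix. Define a *method with $s$ general solves* by allowing $g(\eta)$ in Definition 1 to be replaced by any invertible linear combination of
$$Dy(\eta)^\top Dy(\eta'),\qquad \sum_a y_a(\eta')D^2y_a(\eta),\qquad D^2L(\eta),\qquad \xi\xi'^\top,\tag{5}$$
where $\eta,\eta'$ range over $A_i$ and $\xi,\xi'$ over $C_i$.

**Theorem 3.** *The highest order of invariance of a consistent method with $s$ general solves is $2^s-1$.*

*Proof.* See Appendix A.3. ∎

## 5 Projected Geodesic Correction for Neural Networks

To apply (2)–(4), we need a map $y$ that induces the Fisher metric. The classical variance-stabilizing transformations provide one. Let $f_i(\mathbf x,\theta)$ be the network outputs after the last activation, and let $q$ be the empirical distribution of the inputs.

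**Proposition 1.** *The Fisher matrix equals $Dy^\top Dy$ for $y_{\mathbf x,i}(\theta)=\sqrt{q(\mathbf x)}\,\kappa(f_i(\mathbf x,\theta))$, where*

- *$\kappa(f)=f/\sigma$ for the squared loss with noise variance $\sigma^2$;*
- *$\kappa(f)=2\arcsin\sqrt f$ for binary cross-entropy;*
- *$\kappa(f)=2\sqrt f$ for multi-class cross-entropy.*

*Proof.* The Fisher matrices are $\mathbb E_q\sum_i \rho(f_i)\,df_i\,df_i^\top$, with $\rho(f)$ equal to $1/\sigma^2$, $1/(f(1-f))$ and $1/f$ respectively. In each case $\kappa'^2=\rho$. ∎

With $k=1$ and $s=2$, the update is
$$v=-g(\theta)^{-1}dL(\theta),\qquad \eta=\theta+hv,$$
$$\Phi_h(\theta)=\eta+g(\eta)^{-1}Dy(\eta)^\top\big(y(\theta)+h\,Dy(\theta)v-y(\eta)\big).$$
It is third-order invariant and uses no second derivatives. Our guarantees assume invertible Fisher matrices and exact solves. Damping and approximate inversion introduce a separate dependence on the parameterization.

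## 6 Related Work

The invariance of natural gradient is discussed by Ollivier (2015), Martens (2020) and Luk and Grosse (2018). Our question starts from the order of invariance of Song et al. (2018), whose geodesic correction extends geodesic acceleration (Transtrum et al., 2011). Brooks (2023) derives higher-order corrections along the Newton path. Liu and Zhang (2026) construct higher-order Levenberg–Marquardt updates by cancelling the geodesic residual term by term, which is the idea of recursion (2). Without damping, such Taylor corrections are frozen methods, so Theorem 2 limits them to order $s$.

The ingredients of our update are known. Projection onto a submanifold as a retraction is studied by Absil and Malick (2012), and Gawlik and Leok (2018) project polynomials to approximate the exponential map on matrix manifolds. Fitting a function-space step by Gauss–Newton iterations is used to evolve neural networks in time (Chen et al., 2024; Zhang et al., 2024; Lubich and Nick, 2025). The dependence of the Gauss–Newton rate on the residual is classical (Dennis and Schnabel, 1983). To our knowledge, the quadratic order of invariance obtained by balancing the two phases is new, as is the matching barrier.

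Our barrier resembles the conjecture of Kung and Traub (1974) for root finding, recently proved by Colbrook (2026). That problem counts evaluations and has a prescribed target, whereas here evaluations are free and the method chooses its target. Yudin and Gasnikov (2026) bound the number of linearizations that Gauss–Newton-type methods need to solve nonlinear systems. We borrow the resisting oracle from Nemirovsky and Yudin (1983) and the use of a span condition from Nesterov (2004). Theorem 3 rests on the quadratic convergence of Newton's method and the standard device of a chain of squares.

## 7 Evaluation on a Solvable Model

We illustrate the orders on a model where the updates can be computed by hand. Let $y=(\cos\alpha,\sin\alpha)$ and $L=-\alpha$ near $\alpha=0$. We use the parameterizations $\alpha=\theta+a\theta^2$ and start from $\theta=0$. An invariant step would give a value of $\alpha$ that is independent of $a$.

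Write $z=R(\cos\alpha^*,\sin\alpha^*)$, and let $e$ be the angle at $\eta_0$ minus $\alpha^*$. One projection step replaces $e$ by
$$e-R\sin e+\frac{aR^2\sin^2e}{(1+2a\eta_0)^2}.$$
The target is $z=(1,h)$ for $k=1$ and $z=(1-h^2/2,h)$ for $k=2$. Expanding in $h$ gives the following results.

| Method | Solves | $\alpha$ after one step | Order |
|---|---|---|---|
| Natural gradient | 1 | $h+ah^2$ | 1 |
| Midpoint | 2 | $h-a^2h^3+O(h^4)$ | 2 |
| Geodesic correction | 2 | $h-2a^2h^3+O(h^4)$ | 2 |
| Projected, $k=1$ | 2 | $\arctan h+(a^3-\frac a2)h^4+O(h^5)$ | 3 |
| Projected, $k=2$ | 3 | $\arctan\frac{h}{1-h^2/2}+a(2a^2+\frac16)^2h^6+O(h^7)$ | 5 |

## 8 Conclusion

We have established the following results for one-step methods satisfying the span condition.

- Projected geodesic correction is invariant to order $s+\lfloor s^2/4\rfloor$ with $s$ Fisher solves and at most two Fisher matrices.
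- No method with $s$ Fisher solves has higher order, whichever invariant update it approaches.
- The optimal order falls to $s$ for a frozen Fisher matrix and rises to $2^s-1$ for general solves.

These are asymptotic statements about invariance, and we have not tested their effect on training speed. It would also be interesting to find the corresponding barriers for methods that remember a fixed number of earlier steps.

## A Proofs

### A.1 Convergence of Projected Geodesic Correction

**Theorem 1.** *Let $1\le k\le s$ and $p=(k+1)(s-k+1)-1$. For $\theta$ in a compact subset of $\Theta$ and all sufficiently small $h$, the following hold.*

1. *The function $\eta\mapsto\|y(\eta)-z\|^2$ has a unique critical point $P_h(\theta)$ in a ball of fixed radius about $\theta$. For every reparameterization, the defect of $P_h$ is zero for all sufficiently small $h$.*
2. *The update (4) satisfies $\Phi_h(\theta)=P_h(\theta)+O(h^{p+1})$ and $\Phi_h(\theta)=\gamma(h)+O(h^{k+1})$. Hence it is consistent and invariant to order $p$.*
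3. *If the natural gradient flow from $\theta$ exists on $[0,T]$, the iterates satisfy $\max_{jh\le T}\|\Phi_h^j(\theta)-P_h^j(\theta)\|=O(h^p)$.*

*Proof.* We first verify (2). For $g=Dy^\top Dy$, the Levi-Civita connection satisfies $g\,\Gamma(v,v)=Dy^\top D^2y[v,v]$. The geodesic equation is therefore
$$Dy(\gamma)^\top(y\circ\gamma)''=0.$$
Suppose $\gamma(r)=\gamma_{j-1}(r)+cr^j+O(r^{j+1})$ with $j\ge2$. Then
$$Dy(\gamma)=Dy(\gamma_{j-1})+O(r^j),$$
$$(y\circ\gamma)''=(y\circ\gamma_{j-1})''+j(j-1)Dy(\theta)c\,r^{j-2}+O(r^{j-1}).$$
The coefficient of $r^{j-2}$ in the geodesic equation gives $c=c_j$. Thus $\gamma_k$ and $z$ are the Taylor polynomials of $\gamma$ and $y\circ\gamma$. Consequently $z=z(\theta,h)$ is the same in all parameterizations, and
$$\eta_0=\gamma(h)+O(h^{k+1}),\qquad y(\eta_0)-z=O(h^{k+1}).\tag{6}$$

*Part 1.* Let $F(\eta)=Dy(\eta)^\top(y(\eta)-z)$. Its Jacobian is
$$DF(\eta)=g(\eta)+\sum_a(y_a(\eta)-z_a)D^2y_a(\eta).\tag{7}$$
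At $h=0$ we have $F(\theta)=0$ and $DF(\theta)=g(\theta)$. By compactness, $DF$ is uniformly positive definite on a ball of fixed radius about $\theta$ for small $h$. The implicit function theorem gives a zero $P_h(\theta)$, smooth in $(\theta,h)$, with $P_0(\theta)=\theta$. Positive definiteness makes it the only zero in the ball.

Now let $\theta=\psi(\theta')$, and let $P'_h$ be the update for the reparameterized problem. The point $\psi(P'_h(\theta'))$ is critical for the same function $\|y-z\|^2$, and it tends to $\theta$ as $h\to0$. By uniqueness it equals $P_h(\theta)$ for small $h$.

*Part 2.* Write $\eta^*=P_h(\theta)$. By (6), $F(\eta_0)=O(h^{k+1})$. Positive definiteness then gives $\|\eta_0-\eta^*\|=O(h^{k+1})$.

Let $B$ be the closed ball with center $\eta^*$ and radius $\|\eta_0-\eta^*\|$. On $B$, both $g(\eta)-g(\eta_0)$ and $y(\eta)-z$ are $O(h^{k+1})$. By (7), the iteration map $\eta\mapsto\eta-g(\eta_0)^{-1}F(\eta)$ has derivative $O(h^{k+1})$ on $B$. It fixes $\eta^*$, so it maps $B$ into itself, and
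$$\|\eta_\ell-\eta^*\|=O\big(h^{(k+1)(\ell+1)}\big).$$
Taking $\ell=s-k$ and using (6) proves both estimates. All constants come from bounds on $g^{-1}$ and on finitely many derivatives, so they are uniform over compact smooth families.

*Part 3.* Both updates are consistent. By the usual convergence argument for Euler's method, their iterates stay within $O(h)$ of the flow on $[0,T]$. Since $P_h$ is smooth in $(\theta,h)$ and $P_0$ is the identity, $DP_h=I+O(h)$ near the trajectory. The distances $\delta_j=\|\Phi_h^j(\theta)-P_h^j(\theta)\|$ therefore satisfy
$$\delta_0=0,\qquad\delta_{j+1}\le(1+Ch)\delta_j+Ch^{p+1}.$$
This gives $\delta_j\le(e^{CT}-1)h^p$. ∎

### A.2 The Barrier for Fisher Solves

**Theorem 2.** *Let $s\ge1$ and $n=1+s(s+1)/2$. There are a compact family $\mathcal F$ of polynomial embeddings $Y:\mathbb R^n\to\mathbb R^N$ of degree at most $s+1$, a polynomial diffeomorphism $\psi$ with $\psi(0)=0$, and a constant $c>0$ with the following property.*

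*For every consistent method with $s$ Fisher solves and every sufficiently small $h>0$, there are $Y\in\mathcal F$ and $\ell\in\{0,\dots,s-1\}$ such that the defect at the origin, on the problem $(Y,\frac12\|Y\|^2)$, is at least*
$$c\,h^{(\ell+1)(s+1-\ell)}\ \ge\ c\,h^{\,s+\lfloor s^2/4\rfloor+1}.$$
*For a frozen method one can take $\ell=0$.*

*Proof.* Fix the method and a step size $0<h\le\frac12$. Put $m=s-1$.

**Step 1: the models.** Let $W=W_0\oplus\dots\oplus W_m$ be an orthogonal sum, where $W_i$ has the orthonormal basis $e_{i,0},\dots,e_{i,m-i}$. Write $W_{\le i}=W_0\oplus\dots\oplus W_i$. The parameter space is $\mathbb R\times W$, which has dimension $n$. Let $e_t=(1,0)$, and let $dt$ be the covector that reads the first coordinate. Define
$$\beta(t)=\sum_{j=0}^m t^{j+2}e_{0,j},\qquad \psi(t,w)=(t,\,w+\beta(t)).$$
We use $(t,x)$ for the original parameters and $(t,w)$ for the new ones, so that $x=w+\beta(t)$.

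The models have the form
$$Y(t,x)=(t-1,\ x,\ B_1,\dots,B_m),\qquad B_i=(\beta(t),x)+\Delta_i(t,x)\in W_0\oplus W.$$
Their first $n$ components make them embeddings. The output space contains $s$ copies of $W$, which we call the *odd slots*. The remaining components are the *even slots*. The polynomial maps $\Delta_i$ will have two properties.

- **(a)** $\Delta_i$ depends only on $t$ and the $W_{\le i}$ component of $x$, and takes values in $W_0\oplus W_{\le i}$.
- **(b)** The first component of $\Delta_i$ is even in $x$, and the second is odd in $x$.

Let $Y_i$ be the model with $\Delta_1,\dots,\Delta_i$ in place and the later ones set to zero. Let $y_i=Y_i\circ\psi$, with kernel $K_i$ and Fisher matrix $g_i$. For the loss $\frac12\|y_i\|^2$ we have $dL(\eta)=K_i(\eta,\eta)$. The functions visible to the method are thus determined by restrictions of $y_i$ and $K_i$.

**Step 2: the induction hypothesis.** For $i=0,\dots,m$ we construct the model $y_i$, vectors $\varphi_{i,0},\dots,\varphi_{i,m-i}\in W_{\le i}$, a scalar $\lambda_i$, and a polynomial $\pi_i$ of degree at most $i+2$ that is divisible by $t^2$. They will satisfy
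$$\langle\varphi_{i,j},\beta(t)\rangle=\lambda_i\,t^j\pi_i(t)\qquad(0\le j\le m-i).\tag{8}$$
Moreover, when the method is run on $y_i$ from the origin,
$$v_1,\dots,v_{i+1}\in X_i:=\{(t,w): w\in W_{\le i},\ \langle\varphi_{i,j},w\rangle=0\text{ for all }j\}.\tag{9}$$

For $i=0$, take $\varphi_{0,j}=e_{0,j}$, $\lambda_0=1$ and $\pi_0=t^2$. Then (8) holds and $X_0=\mathbb Re_t$. We have $y_0(0)=(-1,0,\dots,0)$ and $\partial_ty_0(0)=(1,0,\dots,0)$. Therefore
$$K_0(0,0)=-dt,\qquad g_0(0)e_t=dt.\tag{10}$$
The first solve returns a multiple of $e_t$, which proves (9).

**Step 3: choosing $\Delta_i$.** Let $1\le i\le m$. Abbreviate
$$X=X_{i-1},\qquad \varphi_j=\varphi_{i-1,j},\qquad \lambda=\lambda_{i-1},\qquad \pi=\pi_{i-1}.$$
Run the method on $y_{i-1}$. It receives $v_1,\dots,v_i\in X$, and then requests a solve at a point $\eta=(\tau,\omega)\in X$ with a covector $\xi\in C_i$. Put $\tau_i=\tau$ and $\varepsilon_i=2^{-i-1}$. Call round $i$ *near* if $|\tau-h|\le\varepsilon_ih$, and *far* otherwise. Sums over $j$ or $j'$ below run from $0$ to $m-i$.

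In a far round, set
$$\Delta_i(t,x)=\Big(0,\ \sum_j\langle\varphi_{j+1}-t\varphi_j,\,x\rangle\,e_{i,j}\Big).\tag{11}$$

In a near round, note that $t^j\pi(t)$ is divisible by $t^2$ and has degree at most $m+1$. Hence there is $a_j\in W_0$ with $\langle a_j,\beta(t)\rangle=t^j\pi(t)$. Set
$$\Delta_i(t,x)=\sum_j\langle e_{i,j},x\rangle\,\big(-\langle\varphi_0,x\rangle a_j,\ \pi(t)\varphi_j\big).\tag{12}$$

Both choices satisfy (a) and (b).

**Step 4: the change is invisible.** Write $b(t,w)=(\beta(t),w+\beta(t))$ for the unmodified block. We claim that
$$\Delta_i(\psi(\zeta))=0,\qquad D(\Delta_i\circ\psi)(\zeta)^\top b(\zeta')=0\qquad(\zeta,\zeta'\in X).\tag{13}$$

In a far round, (8) gives
$$\langle\varphi_{j+1}-t\varphi_j,x\rangle=\langle\varphi_{j+1}-t\varphi_j,w\rangle,$$
which vanishes on $X$. Also, $\Delta_i$ takes values in $\{0\}\oplus W_i$, and this space is orthogonal to $b(X)$. This proves (13).

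In a near round, put $\nu_j=(-\lambda a_j,\varphi_j)$. By (8), for all $(t,w)$,
$$\langle \nu_j,b(t,w)\rangle=\langle\varphi_j,w\rangle.\tag{14}$$
At a point $\zeta=(t,w)\in X$ we have $\langle e_{i,j},x\rangle=0$ and $\langle\varphi_0,x\rangle=\lambda\pi(t)$. Thus $\Delta_i(\psi(\zeta))=0$, and
$$D(\Delta_i\circ\psi)(\zeta)(\dot t,\dot w)=\pi(t)\sum_j\langle e_{i,j},\dot w\rangle\,\nu_j.\tag{15}$$
By (14), each $\nu_j$ is orthogonal to $b(X)$. This again proves (13).

It follows from (13) that $y_i=y_{i-1}$ on $X$ and $K_i=K_{i-1}$ on $X\times X$. Differentiating the kernel in its second argument along $X$ gives the equality of covectors
$$g_i(\zeta)v=g_{i-1}(\zeta)v\qquad(\zeta,v\in X).\tag{16}$$

Now run the method on $y_i$. Whenever its previous answers agree with those on $y_{i-1}$ and lie in $X$, it sees the same data and makes the same request. For each of the first $i$ solves, the old answer lies in $X$, so by (16) it also solves the new system. The method therefore receives the same $v_1,\dots,v_i$ and then makes the same request $(\eta,\xi)$.

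**Step 5: the next answer.** Consider a direction $e=(0,e_{k,j})$ with $k\ge i$. By (a), (11) and (15), the derivative $\partial_ey_i$ at $(t,w)\in X$ consists of $e_{k,j}$ in each of the $s$ odd slots. If $k=i$ and the round is near, it has the additional term $\pi(t)\nu_j$ in block $i$.

For $\zeta'\in X$, all odd slots of $y_i(\zeta')=y_{i-1}(\zeta')$ lie in $W_{\le i-1}$. Its block $i$ equals $b(\zeta')$, which in a near round is orthogonal to $\nu_j$. Hence $K_i(\zeta,\zeta')$ annihilates $e$ for all $\zeta,\zeta'\in X$, and so does $\xi$. The new answer $v_{i+1}=(\dot t,\dot w)$ therefore satisfies
$$\big\langle\partial_ey_i(\eta),\,Dy_i(\eta)v_{i+1}\big\rangle=0.\tag{17}$$
For $k>i$, this reads $s\langle e_{k,j},\dot w\rangle=0$. Thus $\dot w\in W_{\le i}$.

For $k=i$ in a far round, (17) reads
$$s\langle e_{i,j},\dot w\rangle+\langle\varphi_{j+1}-\tau\varphi_j,\dot w\rangle-\dot t\,\langle\varphi_j,\omega\rangle=0.$$
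The last term vanishes because $\eta\in X$. We define
$$\varphi_{i,j}=\frac{s\,e_{i,j}+\varphi_{j+1}-\tau\varphi_j}{1+|\tau|},\qquad \pi_i(t)=\frac{t-\tau}{1+|\tau|}\,\pi(t),\qquad\lambda_i=\lambda.\tag{18}$$

For $k=i$ in a near round, we use (15) and the derivative of (14). Then (17) reads
$$s\langle e_{i,j},\dot w\rangle+\pi(\tau)\langle\varphi_j,\dot w\rangle+\pi(\tau)^2\sum_{j'}\langle \nu_j,\nu_{j'}\rangle\langle e_{i,j'},\dot w\rangle=0.$$
We define
$$\varphi_{i,j}=s\,e_{i,j}+\pi(\tau)\varphi_j+\pi(\tau)^2\sum_{j'}\langle \nu_j,\nu_{j'}\rangle e_{i,j'},\qquad\pi_i=\pi,\qquad\lambda_i=\pi(\tau)\lambda.\tag{19}$$

In both cases (8) holds, since $\beta(t)\perp W_i$. The definitions give $v_{i+1}\in X_i$. Each $\varphi_{i,j}$ is a combination of the old vectors $\varphi_{j'}$ and a vector of $W_i$, so $X_{i-1}\subset X_i$. This proves (9) and completes the induction.

**Step 6: the family is compact.** By (18) and (19), the absolute values of the coefficients of each $\pi_i$ sum to at most one. In particular $\|a_j\|\le1$. In a near round $|\tau|\le1$, so $|\pi(\tau)|\le1$. Hence $|\lambda_i|\le1$ for all $i$.

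The numbers $M_i=\max_j\|\varphi_{i,j}\|$ satisfy
$$M_0=1,\qquad M_i\le s+M_{i-1}+s(1+M_{i-1}^2).$$
Thus the $M_i$ and all coefficients of $Y_m$ are bounded by a constant $M$ that depends only on $s$. Let $\mathcal F$ be the set of polynomial maps into our output space that have degree at most $s+1$, first components $(t-1,x)$, and coefficients bounded by $M$. This compact family depends on neither $h$ nor the method, and it contains $Y_m$.

**Step 7: the two outputs.** First run the method on $Y_m$ in the original parameters. By (b), the vectors $Y_m(t,0)$ and $\partial_tY_m(t,0)$ are supported in the even slots. The $x$-derivatives of $Y_m$ at $(t,0)$ are supported in the odd slots. On the axis $x=0$, the kernel is therefore a multiple of $dt$, and the Fisher matrix sends $e_t$ to a nonzero multiple of $dt$. By induction, every solve returns a multiple of $e_t$. The output has $x=0$.

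Next run the method on $y_m=Y_m\circ\psi$. By (9), its output $(\hat t,\hat w)$ lies in $X_m$. Using (8), we obtain
$$\text{defect}\ \ge\ \|\hat w+\beta(\hat t)\|\ \ge\ \frac{|\langle\varphi_{m,0},\hat w+\beta(\hat t)\rangle|}{M}\ =\ \frac{|\lambda_m\pi_m(\hat t)|}{M}.\tag{20}$$

By Step 4, the identities (10) also hold for $y_m$. Consistency, which is uniform over $\mathcal F\circ\psi$, gives $\hat t=h+O(h^2)$. For all sufficiently small $h$, we thus have $|\hat t-h|\le\varepsilon_{m+1}h$, where $\varepsilon_{m+1}=2^{-m-2}$.

**Step 8: counting powers of $h$.** Let $\ell$ be the number of near rounds, so that $s-1-\ell$ rounds are far. For $1\le i\le m+1$,
$$\pi_{i-1}(t)=t^2\prod_{k<i,\ k\text{ far}}\frac{t-\tau_k}{1+|\tau_k|}.$$
Suppose $|t-h|\le\varepsilon_ih$. Then $t^2\ge h^2/4$. For a far round $k<i$, put $\delta=|\tau_k-h|$. Since $\delta>\varepsilon_kh\ge2\varepsilon_ih$,
$$\frac{|t-\tau_k|}{1+|\tau_k|}\ \ge\ \frac{\delta/2}{2+\delta}\ \ge\ \frac{\varepsilon_kh}{6}.$$
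Consequently, for a constant $c_1\in(0,1]$ that depends only on $s$,
$$|\pi_{i-1}(t)|\ge c_1h^{s+1-\ell}\qquad\text{whenever }|t-h|\le\varepsilon_ih.\tag{21}$$

By (18) and (19), $\lambda_m$ is the product of $\pi_{i-1}(\tau_i)$ over the $\ell$ near rounds. Estimate (21) applies to each of these factors, and also to $\pi_m(\hat t)$. Substituting into (20) gives
$$\text{defect}\ \ge\ \frac{c_1^{\,s}}{M}\,h^{(\ell+1)(s+1-\ell)}.$$

The two factors in the exponent sum to $s+2$. Their product is therefore at most $\lfloor(s+2)^2/4\rfloor=s+\lfloor s^2/4\rfloor+1$. For a frozen method every $\tau_i$ is zero, so all rounds are far and $\ell=0$. ∎

### A.3 General Linear Solves

*Proof of Theorem 3.* To attain the order, take $k=1$ in Appendix A.1. One solve gives $\eta_0=P_h(\theta)+O(h^2)$. Apply $s-1$ Newton steps to $F(\eta)=0$. Since $z\in\operatorname{span}y(A_1)$, the right-hand sides are admissible and the Jacobian (7) is a combination of the matrices (5). Quadratic convergence gives the error $O(h^{2^s})$, so the method is invariant to order $2^s-1$.

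For the barrier, let $e_0,\dots,e_s$ be the standard basis of $\mathbb R^{s+1}$. Take
$$Y(x)=x-e_0,\qquad L=\tfrac12\|Y\|^2,$$
$$\psi(w)_0=w_0,\qquad\psi(w)_j=w_j+w_{j-1}^2\quad(1\le j\le s),$$
and start at the origin. In the original parameters, all covectors generated on $\mathbb Re_0$ are multiples of $e_0$, and all matrices (5) are diagonal. The output therefore lies in $\mathbb Re_0$.

Now consider $y=Y\circ\psi$. Put $E_i=\operatorname{span}(e_0,\dots,e_{i-1})$, with $E_0=\{0\}$, and suppose that $V_i\subset E_i$ for some $i<s$. For $\eta\in E_i$, we have $y(\eta)\in E_{i+1}$, and
$$Dy(\eta)=I+2\sum_{j=1}^{i}\eta_{j-1}e_je_{j-1}^\top$$
is block diagonal with respect to $E_{i+1}\oplus E_{i+1}^\perp$. Every $D^2y_a$ is diagonal. Thus $C_i\subset E_{i+1}$, and all matrices (5) are block diagonal. It follows that $V_{i+1}\subset E_{i+1}$. By induction, the output $w$ has $w_s=0$.

Let $\delta=\max_{j\ge1}|\psi(w)_j|$, which is at most the defect. If $\delta\le1$, the inequality $w_{j-1}^2\le\delta+|w_j|$ gives
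$$|w_j|\le2\,\delta^{2^{j-s}}$$
by downward induction from $j=s$. Consistency gives $w_0\ge h/2$ for small $h$. Therefore $\delta\ge(h/4)^{2^s}$, and this also holds trivially when $\delta>1$. The order of invariance is at most $2^s-1$. ∎
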